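# Optimal episode complexity for the optimization of smooth risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to find a policy parameter $\theta\in\mathbb R^d$ with $\mathbb E\|\nabla\rho(\theta)\|^2\le\epsilon$, where $\rho$ is a smooth risk measure available through an estimator with mean-square error $O(1/m)$ on $m$ episodes. The answer is $\Theta(d/\epsilon^2)$ in both the on-policy and the off-policy setting. Under the same assumptions, the main theorem of Vijayan and Prashanth gives $O(d^{10}/\epsilon^5)$ and $O(d^8/\epsilon^4)$ episodes, respectively. If the risk can be estimated from on-policy episodes without reference to $\theta$, we also obtain a dimension-free bound of $O(1/\epsilon^3)$. These bounds come from a multiscale search that is computationally expensive. We therefore also give a polynomial-time policy gradient algorithm, which uses $\tilde O(d^2/\epsilon^{5/2})$ episodes on-policy and $\tilde O(d^2/\epsilon^2)$ off-policy.

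## 1 Introduction

In risk-sensitive reinforcement learning (RL), a policy is judged by a functional of the distribution of its cumulative reward. Many such functionals are in use, and deriving a gradient estimator for each takes separate work. Their values are usually much easier to estimate. This motivates algorithms that need only a value estimator.

Vijayan and Prashanth [2023] formalized this problem for an abstract smooth risk measure (SRM). They assume an estimator with mean-square error (MSE) at most $C_1/m$ on $m$ episodes. The estimator may be biased, and may be discontinuous in the policy parameter. Their Theorem 1 bounds the expected squared gradient norm by $O(d^2/\sqrt N)$ after $N$ iterations of a smoothed functional (SF) method. Each iteration uses $2N^{3/2}$ new episodes on-policy, or $N$ off-policy.

We make three contributions. First, we show that the optimal total number of episodes under their assumptions is $\Theta(dC_1L^2/\epsilon^2)$ for small $\epsilon$, where $L$ is the smoothness constant. The upper and lower bounds agree up to an absolute constant, in every dimension and in both settings. Second, we remove the dimension from the bound when the risk has an on-policy estimator that does not use $\theta$, as is the case for the usual plug-in estimators. Third, we give a polynomial-time SF algorithm that reuses episodes. The table shows the resulting episode counts.

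| Result | On-policy | Off-policy | Polynomial time |
|---|---|---|---|
| Vijayan and Prashanth [2023] | $O(d^{10}\epsilon^{-5})$ | $O(d^{8}\epsilon^{-4})$ | yes |
| Theorem 1 | $O(d\epsilon^{-2})$ | $O(d\epsilon^{-2})$ | no |
| Theorem 2 (estimator free of $\theta$) | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ | no |
| Theorem 3 | $\tilde O(d^2\epsilon^{-5/2})$ | $\tilde O(d^2\epsilon^{-2})$ | yes |
| Theorem 4 (lower bound) | $\Omega(d\epsilon^{-2})$ | $\Omega(d\epsilon^{-2})$ | |

**Related work.** We quote all rates for the squared gradient norm.

Bhavsar and Prashanth [2020] study biased function measurements with a batch size, and obtain $O(\epsilon^{-6})$ samples. Akhavan et al. [2023] obtain $O(d^2\epsilon^{-3})$ noisy function queries when the noise is independent of the perturbation. The exponent 3 is the natural one for methods that take $\epsilon^{-1}$ steps and make new measurements of accuracy $\epsilon$ at each step.

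Smaller exponents are known for unbiased measurements with extra regularity. Ghadimi and Lan [2013] obtain $O(d\epsilon^{-2})$ for smooth sample functions. Ha et al. [2024] use common random numbers to obtain $\tilde O(\epsilon^{-5/2})$ under a condition on the noise correlation, and $\tilde O(\epsilon^{-2})$ for Lipschitz sample functions. We assume neither unbiasedness nor any of these regularity conditions.

Objectives with a policy gradient formula admit faster rates. For the expected reward, Paczolay et al. [2024] obtain $O(\epsilon^{-3/2})$. Montenegro et al. [2025] obtain $\tilde O(\epsilon^{-1})$ through episode reuse and a covering argument, assuming importance weights of bounded variance. Pachal et al. [2025] obtain $O(\epsilon^{-7/4})$ for sufficiently smooth distortions. These methods do not apply to an abstract SRM, and our lower bound shows that their rates are unattainable for it.

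Several of our tools are borrowed. Rejection sampling of episodes appears in Mandel et al. [2016]. Confidence boosting by medians and by majority balls is due to Nemirovsky and Yudin [1983]; see also Hsu and Sabato [2016]. Jin et al. [2018] use smoothing and exhaustive search to find approximate local minima from uniformly inexact values. Confining an ascent path to shrinking regions is the theme of Bubeck and Mikulincer [2020]. Our main new ingredient is a randomized halving step, which lets the search use high accuracy only on small candidate sets.

Section 2 describes the setting, and Section 3 the algorithms. Section 4 states the bounds, Section 5 applies them, and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

We consider a Markov decision process (MDP) with finite state and action spaces, a fixed initial state, and unknown transition probabilities. An episode $\omega$ has at most $M_e$ steps, and its cumulative discounted reward satisfies $|R(\omega)|\le M_r$. We write $P_\theta$ for the law of an episode under the policy $\pi_\theta$, where $\theta\in\mathbb R^d$.

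**(A1)** For all $\theta,s,a$, we have $\pi_\theta(a|s)>0$, $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

Let $G=M_eM_d$ and $r_0=1/(2G)$. The score $\sigma_\theta(\omega)=\sum_t\nabla\log\pi_\theta(A_t|S_t)$ has norm at most $G$. Consequently,

$$
\frac{P_\theta(\omega)}{P_z(\omega)}=\prod_t\frac{\pi_\theta(A_t|S_t)}{\pi_z(A_t|S_t)}\le e^{1/2}<2\qquad\text{whenever }\|\theta-z\|\le r_0. \tag{1}
$$

This ratio can be computed without knowing the transition probabilities.

An on-policy algorithm may draw episodes from any $\pi_\theta$. An off-policy algorithm draws them only from a given behavior policy $b$, whose episode law is $P_b$. The next assumption is used only in the off-policy setting.

**(A2)** For all $\theta$, we have $P_\theta\ll P_b$ and $\psi^\theta=P_\theta/P_b\le M_s$.

The objective $\rho(\theta)$ is a functional of the law of $R$ under $P_\theta$, and we seek to maximize it. It is an SRM if its gradient is Lipschitz. We are given $\theta_0$ and $\Delta>0$ with $\sup\rho-\rho(\theta_0)\le\Delta$. The constants in all assumptions are known to the algorithm.

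## 3 Policy search templates

We are given an estimator $\hat\rho_m(\theta)$, which is a function of $\theta$ and $m$ independent episodes. The episodes come from $\pi_\theta$ in the on-policy setting and from $b$ in the off-policy setting. We require the following.

**(A3)** For all $\theta$ and $m\ge1$, $\ \mathbb E|\hat\rho_m(\theta)-\rho(\theta)|^2\le C_1/m$.

Our algorithms maintain an *anchor* $z$. On-policy, they sample from $\pi_z$, and we call $\theta$ *admissible* if $\|\theta-z\|\le r_0$. Off-policy, they sample from $b$, and every $\theta$ is admissible.

### 3.1 Risk estimation

A single stream of episodes can serve many admissible parameters $y$. Off-policy, every episode is accepted for every $y$. On-policy, an episode $\omega$ is accepted for $y$ with probability $P_y(\omega)/(2P_z(\omega))$, using an independent coin. This probability is at most one by (1).

For a finite set $U$ of admissible parameters, the routine $\mathrm{Eval}(U,\delta)$ works as follows.

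1. Set $m=\lceil25C_1/\delta^2\rceil$, and let $K$ be the smallest odd integer with $K\ge\max\{4,2\ln|U|\}$.
2. Run a new stream until every $y\in U$ has $Km$ accepted episodes.
3. For each $y$, split its first $Km$ accepted episodes into $K$ blocks. Return the median $\tilde\rho(y)$ of the $K$ values of $\hat\rho_m(y)$.

### 3.2 Candidate moves

Fix a step length $h>0$. A *move map* $D$ assigns to each $\theta\in\mathbb R^d$ a finite set $D(\theta)$ of vectors of norm at most $h$, with $0\in D(\theta)$. We use one of two rules.

- **Lattice rule.** $D(\theta)$ consists of the points of $\mathcal L=\frac{h}{2\sqrt d}\mathbb Z^d$ with norm at most $h$.
- **Score rule.** Draw $k$ episodes $\omega_1,\dots,\omega_k$ from the sampling policy. For each $\theta$, let $V(\theta)$ be the span of $\sigma_\theta(\omega_1),\dots,\sigma_\theta(\omega_k)$. Choose, by a fixed rule, a $1/2$-net of the unit sphere of $V(\theta)$ with at most $5^k$ points. Then $D(\theta)$ consists of $0$ and the net scaled by $h$.

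Given independent move maps $D_1,D_2,\dots$, define the reachable sets

$$
U_0(x)=\{x\},\qquad U_t(x)=\{y+u:\ y\in U_{t-1}(x),\ u\in D_t(y)\}.
$$

The routine $\mathrm{Step}(x,\ell,\delta)$ builds $U_\ell(x)$ from new move maps, calls $\mathrm{Eval}(U_\ell(x),\delta)$, and returns a maximizer of $\tilde\rho$.

### 3.3 Multiscale search

The first algorithm begins with long steps at low accuracy. It then fixes the anchor and repeatedly halves the search depth while increasing the accuracy. A final test decides whether to stop.

**Algorithm 1: OnP-MS / OffP-MS**

**Input:** $\theta_0$, a move rule, $h,\delta_0>0$, and integers $J\ge0$, $N\ge1$.

1. Set $z=\theta_0$ and draw $t$ uniformly from $\{0,\dots,N-1\}$.
2. Repeat $t$ times: replace the anchor $z$ by $\mathrm{Step}(z,2^J,2^J\delta_0)$.
3. Keep the anchor fixed for the rest of the round, and set $x_J=z$.
4. For $j=J-1,\dots,0$, toss a fair coin. On heads, set $x_j=x_{j+1}$. On tails, set $x_j=\mathrm{Step}(x_{j+1},2^j,(3/2)^j\delta_0)$.
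5. Build $U=U_1(x_0)$ from a new move map and call $\mathrm{Eval}(U,\delta_0)$. If $\max_U\tilde\rho-\tilde\rho(x_0)\le18\delta_0$, **output** $x_0$. Otherwise, begin an independent round at line 1.

### 3.4 SF with episode reuse

The second algorithm uses the SF estimate of Vijayan and Prashanth [2023]:

$$
\hat g(x)=\frac dn\sum_{i=1}^n\frac{\hat\rho_m(x+hv_i)-\hat\rho_m(x-hv_i)}{2h}\,v_i. \tag{2}
$$

The $v_i$ are independent and uniform on the unit sphere. We compute all $2n$ values from one stream, using the first $m$ episodes accepted for each parameter.

**Algorithm 2: OnP-RSF / OffP-RSF**

**Input:** $\theta_0$, numbers $\eta,h>0$, and positive integers $N,\ell,K,m,n$.

Set $x=\theta_0$. For $t=0,\dots,N-1$:

1. If $\ell$ divides $t$, set $z=x$ and start $K$ new independent streams. Streams are extended as needed, and are reread from the beginning at each iterate.
2. Compute (2) on each stream, with independent directions and coins. If $x$ was visited since the streams were started, reuse the earlier estimates.
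3. Let $g$ be an estimate that has more than $K/2$ of the estimates within distance $18\eta$. If there is none, set $g=0$.
4. If $\|g\|\le57\eta$, **output** $x$. Otherwise, add to $x$ a point of $\mathcal L$ nearest to $\frac{3h}4\,g/\|g\|$.

If the loop ends without an output, output $x$.

## 4 Main results

**Definition 1.** A random output $\hat\theta$ is an *$\epsilon$-stationary point* if $\mathbb E\|\nabla\rho(\hat\theta)\|^2\le\epsilon$. The *episode complexity* of an algorithm is the expected total number of episodes it draws.

We use the following assumptions.

**(A4)** $\rho$ is $L_\rho$-Lipschitz.

**(A5)** $\nabla\rho$ is $L$-Lipschitz.

**(A6)** There are statistics $\bar\rho_m$, not depending on $\theta$, such that $\mathbb E|\bar\rho_m(\omega_1,\dots,\omega_m)-\rho(\theta)|^2\le C_1/m$ for all $\theta$ and $m$, where the $\omega_i$ are i.i.d. with law $P_\theta$.

Assumptions (A1)–(A5) are the setting of Vijayan and Prashanth [2023]. Among our upper bounds, only Theorem 2 uses (A6).

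In the upper bounds, we assume $0<\epsilon\le\min\{L^2/G^2,\,C_1G^2\}$ and set

$$
\eta=\sqrt\epsilon/120,\qquad h=\eta/L,\qquad\delta_0=\eta h. \tag{3}
$$

It follows that $h\le r_0$ and $\delta_0^2\le C_1$. In the theorems and proofs, $O(\cdot)$ hides only absolute constants. The notation $\tilde O(\cdot)$ also hides factors polylogarithmic in $d$, $1/\epsilon$ and the problem constants.

### 4.1 Bounds for OnP-MS/OffP-MS

For a fixed anchor, define the expected gain available within $\ell$ moves by

$$
\Gamma_\ell(x)=\mathbb E\Big[\max_{y\in U_\ell(x)}\rho(y)\Big]-\rho(x)\ge0,
$$

where the expectation is over the move maps. The following results are proved in Appendix A.

**Proposition 1.** Assume (A1)–(A3). In the on-policy setting, assume also that $2^Jh\le r_0$. Then, in each round of Algorithm 1,

$$
\mathbb E\,\Gamma_1(x_0)\le\frac{\Delta}{2^JN}+6\delta_0 .
$$

On-policy, we take $J$ to be the largest integer with $2^Jh\le r_0$. Off-policy, we take the smallest $J\ge0$ with $2^J\delta_0\ge\Delta$. In both cases, $N=\lceil\Delta/(2^J\delta_0)\rceil$.

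**Theorem 1 (OnP-MS/OffP-MS).** Assume (A1)–(A3) and (A5). With the lattice rule, Algorithm 1 outputs an $\epsilon$-stationary point. Its episode complexity is

$$
O\!\left(\frac{dC_1L^2}{\epsilon^2}+\frac{dC_1G^3\Delta}{\epsilon^{3/2}}\log\frac{2L}{G\sqrt\epsilon}\right)\quad\text{on-policy},
$$

$$
O\!\left(\frac{dC_1L^2}{\epsilon^2}+d\log^2\Big(2+\frac{L\Delta}\epsilon\Big)\right)\quad\text{off-policy}.
$$

**Theorem 2 (dimension-free bound).** Assume (A1)–(A3), (A5) and (A6). Let $M=2$ on-policy and $M=M_s$ off-policy. With the score rule and $k=\lceil9MC_1G^2/\eta^2\rceil$, Algorithm 1 outputs an $\epsilon$-stationary point. Its episode complexity is

$$
O\!\left(\frac{C_1^2G^2L\,(L+G^2\Delta)}{\epsilon^3}\right)\ \text{on-policy},\qquad
O\!\left(M_sC_1G^2\Big(\frac{C_1L^2}{\epsilon^3}+\frac{L\Delta}{\epsilon^2}\Big)\right)\ \text{off-policy}.
$$

**Remark 1.** Algorithm 1 enumerates the reachable sets. The number of estimator calls is exponential in $d$ under the lattice rule, and exponential in a power of $1/\epsilon$ under the score rule.

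### 4.2 Bounds for OnP-RSF/OffP-RSF

The next result is proved in Appendix B.

**Theorem 3 (OnP-RSF/OffP-RSF).** Assume (A1)–(A5). Set

$$
N=\lfloor\Delta/\delta_0\rfloor+1,\qquad m=\lceil2dC_1/\delta_0^2\rceil,\qquad n=\lceil d^2\max\{1,L_\rho^2/\eta^2\}\rceil .
$$

Let $\ell=\lfloor r_0/h\rfloor$ on-policy and $\ell=N$ off-policy. Let $K$ be the smallest positive integer with $N(11\ell)^d(2/3)^KL_\rho^2\le\epsilon/2$.

Then Algorithm 2 outputs an $\epsilon$-stationary point within $N=O(1+L\Delta/\epsilon)$ iterations and $2nKN$ estimator calls. Its episode complexity is

$$
\tilde O\!\left(\frac{d^2C_1L^2}{\epsilon^2}\Big(1+\frac{G\Delta}{\sqrt\epsilon}\Big)\right)\ \text{on-policy},\qquad
\tilde O\!\left(\frac{d^2C_1L^2}{\epsilon^2}\right)\ \text{off-policy}.
$$

### 4.3 Lower bound

The next result is proved in Appendix C.

**Theorem 4.** Fix positive $C_1,L,L_\rho,M_d,M_h,\Delta$, together with $M_e\ge2$ and $M_s\ge3/2$. Let $\kappa_0=\min\{M_d,\sqrt{M_h/2}\}$. There is $\epsilon_0>0$, depending only on these constants, such that the following hold for all $d\ge1$ and $\epsilon\le\epsilon_0$.

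(i) There is a finite family of MDPs satisfying (A1)–(A5) in both settings, with $\sup\rho-\inf\rho\le\Delta$. Its members differ only in their transition probabilities, and they share the policies, the risk measure and the estimator. Any algorithm that outputs an $\epsilon$-stationary point on every member has, on some member, episode complexity at least

$$
\frac{d\,C_1L^2}{36864\,\epsilon^2}.
$$

(ii) If $d$ is replaced in this bound by $\min\{d,\lfloor\kappa_0\sqrt{C_1/\epsilon}/120\rfloor\}$, the family can also be required to satisfy (A6), with statistics that use only the cumulative rewards.

**Remark 2.** In each bound of Theorem 1, the first term dominates once $\epsilon$ is below a threshold that does not depend on $d$. The minimax episode complexity under (A1)–(A5) is therefore $\Theta(dC_1L^2/\epsilon^2)$ in both settings.

**Remark 3.** Under (A6), with the other constants fixed, this rate remains optimal for $d$ up to order $\epsilon^{-1/2}$. For larger $d$, we show only that the complexity lies between orders $\epsilon^{-5/2}$ and $\min\{d\epsilon^{-2},\epsilon^{-3}\}$.

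## 5 Applications

Write $\rho(\theta)=\varrho(F_\theta)$, where $F_\theta$ is the distribution function of $R$ under $P_\theta$. Suppose that, for all distributions on $[-M_r,M_r]$,

$$
|\varrho(F)-\varrho(F')|\le\Lambda\int_{-M_r}^{M_r}|F(x)-F'(x)|\,dx. \tag{4}
$$

**Corollary 1.** Assume (A1), (A2), (A4), (A5) and (4). Then Theorems 1–3 hold with $C_1=\Lambda^2M_r^2$ on-policy, and with $C_1=4\Lambda^2M_r^2M_s$ off-policy.

*Proof.* We use the estimator $\varrho(\hat F)$, with the distribution estimates of Vijayan and Prashanth [2023]. On-policy, $\hat F$ is the empirical distribution function, whose pointwise MSE is at most $1/(4m)$. Off-policy, let

$$
\hat F(x)=\min\Big\{1,\ \frac1m\sum_i\psi^\theta(\omega_i)\mathbf 1\{R(\omega_i)\le x\}\Big\}\quad\text{for }x<M_r,
$$

and $\hat F(x)=1$ otherwise. Its pointwise MSE is at most $\mathbb E_b[(\psi^\theta)^2]/m\le M_s/m$.

By (4) and Cauchy–Schwarz, the MSE of $\varrho(\hat F)$ is at most $4\Lambda^2M_r^2$ times the pointwise bound. This gives (A3). The on-policy estimator also verifies (A6). ∎

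### 5.1 Distortion risk measures

A distortion function $g$ with $|g'|\le M_{g'}$ satisfies (4) with $\Lambda=M_{g'}$. If also $|g''|\le M_{g''}$, Lemma 3 of Vijayan and Prashanth [2023] gives (A4) and (A5), with

$$
L=2M_rM_e\big(M_hM_{g'}+M_eM_d^2(M_{g'}+M_{g''})\big).
$$

### 5.2 Mean-variance risk measure

For $\rho=\mathbb E R-\lambda\operatorname{Var}R$ with $\lambda\ge0$, integration by parts gives (4) with $\Lambda=1+4\lambda M_r$. Lemma 6 of Vijayan and Prashanth [2023] gives (A4) and (A5), with

$$
L=M_rM_e(M_h+M_eM_d^2)+\lambda M_r^2M_e(3M_h+5M_eM_d^2).
$$

We do not use their off-policy variance estimator, because its mean is $\operatorname{Var}_b(R\psi^\theta)$, which generally differs from $\operatorname{Var}_\theta(R)$.

**Remark 4.** These two examples have gradient formulas, and specialized methods can be faster for them. Corollary 1 needs no derivative of $\varrho$. It also covers, for instance, conditional value at risk and infima of uniformly Lipschitz distortions, whenever the resulting function of $\theta$ satisfies (A4) and (A5).

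## 6 Conclusions

Finding an $\epsilon$-stationary point of an abstract SRM takes $\Theta(dC_1L^2/\epsilon^2)$ episodes, whether they are collected on-policy or off-policy. An estimator that does not use the parameter permits a dimension-free bound. Two questions remain open: whether the optimal rate is attainable in polynomial time, and how to close the high-dimensional gap in Remark 3.

## References

- A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.
- N. Bhavsar and Prashanth L. A. Non-asymptotic bounds for stochastic optimization with biased noisy gradient oracles. arXiv:2002.11440, 2020.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.
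- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- Y. Ha, S. Shashaani and R. Pasupathy. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116, 2024.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. arXiv:1803.09357, 2018.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.
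- A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Pachal, M. P. Maniyar and Prashanth L. A. Policy Newton methods for distortion riskmetrics. arXiv:2508.07249, 2025.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- N. Vijayan and Prashanth L. A. A policy gradient approach for optimization of smooth risk measures. *UAI*, 2023. We refer to the corrected version, arXiv:2202.11046.

## A Results for the multiscale template

### A.1 Estimation from a shared stream

**Lemma 1.** Let $U$ be a finite list of admissible parameters, and let $p\ge1$. On-policy, the first $p$ episodes accepted for any $y\in U$ are i.i.d. with law $P_y$. In both settings, the expected stream length needed to give every $y$ its $p$ episodes is at most $3p+4\ln|U|$.

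*Proof.* Off-policy, the length is $p$. On-policy, a draw equals $\omega$ and is accepted for $y$ with probability $P_y(\omega)/2$. This proves the first claim.

The waiting time $T_y$ for $p$ acceptances is a sum of $p$ independent geometric variables with parameter $1/2$. Hence $\mathbb E(4/3)^{T_y}=2^p$. By Jensen's inequality,

$$
(4/3)^{\mathbb E\max_yT_y}\le\sum_y\mathbb E(4/3)^{T_y}=|U|\,2^p.
$$

Taking logarithms gives the bound. ∎

**Lemma 2.** The error $Z=\max_{y\in U}|\tilde\rho(y)-\rho(y)|$ of $\mathrm{Eval}(U,\delta)$ satisfies $\mathbb EZ^2\le\delta^2$. The routine uses $O\big((1+\ln|U|)(1+C_1/\delta^2)\big)$ episodes in expectation.

*Proof.* Let $v=C_1/m\le\delta^2/25$, and take $u\ge4ev$. For fixed $y$, the $K$ block estimates are independent. By (A3), each has squared error above $u$ with probability at most $v/u$.

If the median has squared error above $u$, so do at least $K/2$ blocks. Take a union bound over subsets of blocks and over $y$, and use $|U|\le e^{K/2}$. This gives

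$$
\mathbb P(Z^2>u)\le|U|\,2^K(v/u)^{K/2}\le(4ev/u)^{K/2}\le(4ev/u)^2 .
$$

Integrating, we obtain $\mathbb EZ^2\le8ev\le\delta^2$. The episode count follows from Lemma 1 with $p=Km$. ∎

### A.2 The candidate moves

The next lemma shows that, under (A6), the gradient has a likelihood-ratio representation. The algorithm never needs to compute it. The proof is a two-point argument in the style of Chapman and Robbins [1951].

**Lemma 3.** Assume (A1), (A5) and (A6). For each $\theta$, there is a function $\varphi$ of the episode with $\nabla\rho(\theta)=\mathbb E_\theta[\varphi\,\sigma_\theta]$ and $\mathbb E_\theta\varphi^2\le9C_1$.

*Proof.* Let $I=\mathbb E_\theta[\sigma_\theta\sigma_\theta^\top]$. Fix $u\in\mathbb R^d$ and $a>0$, and put $\theta_m=\theta+au/\sqrt m$. Let $W_m$ be the likelihood ratio of $m$ episodes under $\theta_m$ relative to $\theta$.

There are finitely many possible episodes, and their support does not depend on the parameter. A first-order expansion of $P_{\theta_m}(\omega)$ therefore gives

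$$
\mathbb E_\theta W_m^2=\Big(1+\sum_\omega\frac{(P_{\theta_m}(\omega)-P_\theta(\omega))^2}{P_\theta(\omega)}\Big)^m\longrightarrow e^{a^2u^\top Iu}.
$$

By (A6) and Cauchy–Schwarz,

$$
\begin{aligned}
|\rho(\theta_m)-\rho(\theta)|&\le\big|\rho(\theta_m)-\mathbb E_{\theta_m}\bar\rho_m\big|+\big|\mathbb E_\theta[W_m(\bar\rho_m-\rho(\theta))]\big|\\
&\le\sqrt{C_1/m}\,\Big(1+\sqrt{\mathbb E_\theta W_m^2}\Big).
\end{aligned}
$$

Multiplying by $\sqrt m$ and letting $m\to\infty$ yields

$$
a\,|\langle\nabla\rho(\theta),u\rangle|\le\sqrt{C_1}\,\big(1+e^{a^2u^\top Iu/2}\big).
$$

Choose $a=(u^\top Iu)^{-1/2}$, or let $a\to\infty$ if $u^\top Iu=0$. Since $1+\sqrt e<3$,

$$
|\langle\nabla\rho(\theta),u\rangle|\le3\sqrt{C_1\,u^\top Iu}\qquad\text{for all }u.
$$

Thus $\nabla\rho(\theta)$ is orthogonal to the kernel of $I$, so it equals $Iw$ for some $w$. Taking $u=w$ gives $w^\top Iw\le9C_1$. The function $\varphi=\langle w,\sigma_\theta\rangle$ has both required properties. ∎

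Define $H(\ell)=d\ln(11\ell)$ for the lattice rule, and $H(\ell)=2k\ell$ for the score rule. In both cases, $1\le H(\ell)\le\ell H(1)$.

**Lemma 4.** Under the conditions of Theorem 1 or Theorem 2, the following hold.

(i) We have $\ln|U_\ell(x)|\le H(\ell)$, and building $U_\ell(x)$ takes at most $H(\ell)$ episodes.

(ii) For each admissible $\theta$, there is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le\eta^2$ such that

$$
\max_{u\in D(\theta)}\rho(\theta+u)-\rho(\theta)\ge\frac h2\big(\|\nabla\rho(\theta)\|-\xi-\eta\big).
$$

*Proof.* By (A5), $\rho(\theta+u)-\rho(\theta)\ge\langle\nabla\rho(\theta),u\rangle-\eta h/2$ whenever $\|u\|\le h$. For (ii), it therefore suffices to find $u\in D(\theta)$ with $\langle\nabla\rho(\theta),u\rangle\ge\frac h2(\|\nabla\rho(\theta)\|-\xi)$.

*Lattice rule.* Rounding to $\mathcal L$ moves a point by at most $h/4$. For $g\ne0$, a lattice point $u$ nearest to $\frac{3h}4g/\|g\|$ thus satisfies

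$$
\|u\|\le h,\qquad\langle g,u\rangle\ge h\|g\|/2. \tag{5}
$$

This proves (ii) with $\xi=0$.

For (i), the cubes of side $h/(2\sqrt d)$ centered at the points of $U_\ell(x)$ have disjoint interiors and lie in a ball of radius $(\ell+\frac14)h$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

$$
|U_\ell(x)|\le\big(2\sqrt{2\pi e}\,(\ell+\tfrac14)\big)^d\le(11\ell)^d .
$$

No episodes are used.

*Score rule.* We have $|U_\ell(x)|\le(5^k+1)^\ell\le e^{2k\ell}$, and $k\ell$ episodes are used. This proves (i).

Let $p$ be the projection of $\nabla\rho(\theta)$ onto $V(\theta)$, and set $\xi=\|\nabla\rho(\theta)-p\|$. The net provides $u\in D(\theta)$ with

$$
\langle\nabla\rho(\theta),u\rangle=\langle p,u\rangle\ge\frac h2\|p\|\ge\frac h2\big(\|\nabla\rho(\theta)\|-\xi\big).
$$

If $p=0$, take $u=0$.

We bound $\xi$ by Maurey's sampling argument [Pisier, 1981]. Let $Q$ be the law of a sampled episode, so that $P_\theta/Q\le M$ by (1) or (A2). With $\varphi$ from Lemma 3, the vector

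$$
\frac1k\sum_{i=1}^k\frac{P_\theta(\omega_i)}{Q(\omega_i)}\,\varphi(\omega_i)\,\sigma_\theta(\omega_i)
$$

lies in $V(\theta)$ and has mean $\nabla\rho(\theta)$. Its MSE is at most $MG^2\,\mathbb E_\theta\varphi^2/k\le\eta^2$. Since $p$ is the closest point of $V(\theta)$ to the gradient, $\mathbb E\xi^2\le\eta^2$. ∎

### A.3 Proof of Proposition 1

**Lemma 5 (randomized halving).** Fix the anchor, and suppose that all points within distance $\ell h$ of $x$ are admissible. Let $y=\mathrm{Step}(x,\ell,\delta)$. Let $x'$ equal $x$ or $y$ according to an independent fair coin. Then

$$
\mathbb E\rho(y)\ge\rho(x)+\Gamma_\ell(x)-2\delta, \tag{6}
$$

$$
\mathbb E\,\Gamma_\ell(x')\le\tfrac12\Gamma_{2\ell}(x)+\delta. \tag{7}
$$

*Proof.* We have $\rho(y)\ge\max_{U_\ell(x)}\rho-2Z$. Applying Lemma 2 conditionally on the move maps gives (6).

For the analysis only, draw $\ell$ further independent move maps with the same anchor. The set reached from $y$ through these maps is contained in $U_{2\ell}(x)$, and the maps are independent of $y$. Hence

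$$
\mathbb E[\rho(y)+\Gamma_\ell(y)]\le\rho(x)+\Gamma_{2\ell}(x).
$$

Subtracting (6) gives $\mathbb E\,\Gamma_\ell(y)\le\Gamma_{2\ell}(x)-\Gamma_\ell(x)+2\delta$. Averaging this with $\Gamma_\ell(x)$ proves (7). ∎

We now prove the proposition. Every evaluated point is within $2^Jh$ of the current anchor, and so is admissible. In line 2 this is immediate. In lines 4 and 5, it holds because the depths sum to $(2^{J-1}+\dots+1)+1=2^J$.

Let $z_0=\theta_0,z_1,\dots,z_N$ be the anchors obtained by running line 2 for $N$ steps. Sum (6) over these steps, with each gain defined relative to its own anchor. The values of $\rho$ telescope, giving

$$
\sum_{i=0}^{N-1}\mathbb E\,\Gamma_{2^J}(z_i)\le\Delta+2N\,2^J\delta_0 .
$$

Put $a_j=2^{-j}\,\mathbb E\,\Gamma_{2^j}(x_j)$. Since $x_J=z_t$ with $t$ uniform, $a_J\le\Delta/(2^JN)+2\delta_0$.

Applying (7) conditionally on the anchor and $x_{j+1}$ gives $a_j\le a_{j+1}+(3/4)^j\delta_0$. Therefore $a_0\le a_J+4\delta_0$, which is the claim. ∎

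### A.4 Proofs of Theorems 1 and 2

*Stationarity.* Consider one round. Proposition 1 and the choice of $N$ give $\mathbb E\,\Gamma_1(x_0)\le7\delta_0$. Let $Z$ be the evaluation error in line 5. The test statistic is nonnegative, and its mean is at most $7\delta_0+2\,\mathbb EZ\le9\delta_0$. By Markov's inequality, the event $E$ that the test accepts has probability at least $1/2$.

On $E$, we have $\max_U\rho-\rho(x_0)\le18\delta_0+2Z$. Applying Lemma 4(ii) conditionally on the anchor and $x_0$ gives

$$
\|\nabla\rho(x_0)\|\,\mathbf 1_E\le\xi+37\eta+4Z/h .
$$

The right side has $L^2$ norm at most $42\eta$. The rounds are i.i.d., so the output has the law of $x_0$ conditioned on $E$. Thus

$$
\mathbb E\|\nabla\rho(\hat\theta)\|^2\le2(42\eta)^2\le\epsilon .
$$

*Episode count.* The expected number of rounds is at most two. By Wald's identity, it suffices to bound the expected cost of one round. By Lemmas 2 and 4(i), a search of depth $\ell$ and accuracy $\delta$ costs $O(H(\ell)(1+C_1/\delta^2))$ episodes.

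In lines 4 and 5, the terms containing $C_1$ sum to a constant times

$$
\frac{C_1}{\delta_0^2}\sum_{j\ge0}H(2^j)\Big(\frac49\Big)^j\le\frac{C_1H(1)}{\delta_0^2}\sum_{j\ge0}\Big(\frac89\Big)^j=O\Big(\frac{H(1)\,C_1L^2}{\epsilon^2}\Big). \tag{8}
$$

On-policy, the choice of $J$ gives

$$
\frac{\eta}{4G}<2^J\delta_0\le\frac\eta{2G}\le\sqrt{C_1}.
$$

Every accuracy used therefore satisfies $C_1/\delta^2\ge1$, and (8) bounds the whole cost of lines 4 and 5. Line 2 takes at most $N-1\le4G\Delta/\eta$ steps. Their total cost is

$$
O\big(H(2^J)\,C_1G^3\Delta/\epsilon^{3/2}\big),\qquad\text{where }2^J\le60L/(G\sqrt\epsilon). \tag{9}
$$

Off-policy, $N=1$ and line 2 is empty. The cost in addition to (8) is

$$
O\Big(\sum_{j=0}^JH(2^j)\Big),\qquad\text{where }2^J=O(1+L\Delta/\epsilon). \tag{10}
$$

Substituting $H(\ell)=d\ln(11\ell)$ in (8)–(10) proves Theorem 1. Substituting $H(\ell)=2k\ell$, and using $k=O(MC_1G^2/\epsilon)$ and $\epsilon^2\le C_1L^2$, proves Theorem 2. ∎

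## B Results for SF with episode reuse

### B.1 The error of the gradient estimate

**Lemma 6.** Fix $x$ such that all points within distance $h$ of $x$ are admissible. With the parameters of Theorem 3, $\mathbb E\|\hat g(x)-\nabla\rho(x)\|^2\le9\eta^2$.

*Proof.* Let $g_0$ be (2) with $\rho$ in place of $\hat\rho_m$. Lemma 2.1 of Flaxman et al. [2005] states that

$$
\tfrac dh\,\mathbb E[\rho(x+hv)v]=\nabla\,\mathbb E\rho(x+hu),
$$

where $v$ is uniform on the unit sphere and $u$ is uniform on the unit ball. By symmetry and (A5), $\|\mathbb Eg_0-\nabla\rho(x)\|\le Lh=\eta$.

Also, $g_0$ is an average of $n$ i.i.d. vectors of norm at most $dL_\rho$. Hence $\mathbb E\|g_0-\mathbb Eg_0\|^2\le\eta^2$.

Write $\hat g(x)-g_0=\frac d{nh}\sum_ie_iv_i$, where $e_i$ is half the difference of the two estimation errors. By Lemma 1 and (A3), $\mathbb E[e_i^2\mid v_1,\dots,v_n]\le C_1/m$. Let $\Sigma=\frac1n\sum_iv_iv_i^\top$. Whatever the dependence between the errors,

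$$
\Big\|\sum_ie_iv_i\Big\|^2\le n\|\Sigma\|\sum_ie_i^2 .
$$

Since $\mathbb E\|\Sigma-\mathrm{Id}/d\|_F^2\le1/n$, we have $\mathbb E\|\Sigma\|\le1/d+1/\sqrt n\le2/d$. Therefore

$$
\mathbb E\|\hat g(x)-g_0\|^2\le\frac{2dC_1}{mh^2}\le\eta^2 .
$$

The triangle inequality in $L^2$ completes the proof. ∎

### B.2 Proof of Theorem 3

*Accuracy at all iterates.* Call the iterations that share a set of streams a stage, and condition on the history at its start. Gradients are estimated only at points of the lattice set $U_{\ell-1}(z)$, which has at most $(11\ell)^d$ elements. All perturbed points are admissible. We may regard the directions and coins for every point of this set as drawn in advance.

Fix one such point. The $K$ estimates are independent. By Lemma 6, each has error above $9\eta$ with probability at most $1/9$. Hence more than half have error at most $9\eta$, except with probability at most $2^K9^{-K/2}=(2/3)^K$.

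In that case, every accurate estimate qualifies in line 3. Every qualifying estimate is within $18\eta$ of an accurate one, because two majorities intersect. Thus $\|g-\nabla\rho(x)\|\le27\eta$.

There are at most $N$ stages. By a union bound and the choice of $K$, this inequality holds at all iterates, except on an event of probability at most $\epsilon/(2L_\rho^2)$.

*Stationarity.* Outside that event, (5) and (A5) show that each move increases $\rho$ by at least

$$
\tfrac{57}2\eta h-27\eta h-\tfrac12\eta h=\delta_0 .
$$

Since $N\delta_0>\Delta$, the algorithm stops in line 4. At that point, $\|\nabla\rho(x)\|\le84\eta$. On the exceptional event, $\|\nabla\rho\|\le L_\rho$ by (A4). Hence

$$
\mathbb E\|\nabla\rho(\hat\theta)\|^2\le(84\eta)^2+\epsilon/2\le\epsilon .
$$

*Episode count.* By Lemma 1, the expected length of a stream is at most $3m+4\ln(2n(11\ell)^d)$, even if it serves every point of $U_{\ell-1}(z)$. This is $\tilde O(m)$, because $m\ge d$.

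Each stage uses $K=\tilde O(d)$ streams, and $m=O(dC_1L^2/\epsilon^2)$. There is one stage off-policy. On-policy, there are at most $\lceil N/\ell\rceil\le2+4G\Delta/\eta$ stages. Multiplying these quantities gives the stated bounds. ∎

## C Proof of the lower bound

For part (i) of Theorem 4, let $d'=d$. For part (ii), let $d'=\min\{d,\lfloor\kappa_0\sqrt{C_1/\epsilon}/120\rfloor\}$. Only the first $d'$ coordinates of $\theta$ are used. Set

$$
B=\frac{6\epsilon}L,\qquad\tau=B\sqrt{\frac8{C_1}},\qquad\nu=\frac{2\sqrt{d'\epsilon}}B,\qquad q=\Big\lceil\frac\nu{\kappa_0}\Big\rceil,\qquad\kappa=\frac\nu q\le\kappa_0 .
$$

Choose $\epsilon_0$ so that every $\epsilon\le\epsilon_0$ satisfies

$$
\tau\le\tfrac12,\qquad8\epsilon\le L_\rho^2,\qquad3B\le\Delta,\qquad1\le\frac{\kappa_0\sqrt{C_1/\epsilon}}{120}\le\frac{C_1}{3600B^2}. \tag{11}
$$

These conditions hold for all small $\epsilon$, and none involves $d$.

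### C.1 The MDPs and the risk measure

The family is indexed by $v\in\{-1,1\}^{d'}$. The actions are $0,1,2,3$, and an episode has two steps.

In the initial state, all policies are uniform and the reward is zero. Regardless of the action, the next state is a pair $(X,Y)$ with

$$
\mathbb P_v(X=j,\,Y=y)=\frac{1+\tau v_jy}{2d'},\qquad j\le d',\quad y\in\{-1,1\}.
$$

In that state, the policy is

$$
\pi_\theta(a\mid j,y)=\tfrac14\Big(1+\tfrac12\cos\big(\kappa\theta_j-\tfrac{\pi a}2\big)\Big).
$$

The episode ends after this second action $A$. We assign a distinct reward to each triple $(j,y,a)$, so the cumulative reward determines $(X,Y,A)$.

The first two derivatives of $\log\pi_\theta$ are bounded by $\kappa$ and $2\kappa^2$, so (A1) holds. Taking $b$ uniform gives (A2) with $M_s=3/2$.

Let $\mathrm i$ denote the imaginary unit. For $w\in\mathbb C^{d'}$, define

$$
f_w(j,y)=B\operatorname{Re}w_j+\frac B\tau\,y\operatorname{Im}w_j .
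$$

The risk measure is

$$
\rho=\mathbb E f_w(X,Y),\qquad\text{where }w_j=\zeta_j^{\,q}\ \text{ and }\ \zeta_j=4d'\,\mathbb E\big[\mathrm i^A\mathbf 1\{X=j\}\big].
$$

This is a functional of the law of the cumulative reward, and it is the same functional for all $v$.

Summing over the four actions gives $\zeta_j=e^{\mathrm i\kappa\theta_j}$, so $w_j=e^{\mathrm i\nu\theta_j}$. In the MDP indexed by $v$, it follows that

$$
\rho_v(\theta)=\frac B{d'}\sum_{j\le d'}(\cos\nu\theta_j+v_j\sin\nu\theta_j),\qquad
\|\nabla\rho_v(\theta)\|^2=\frac{4\epsilon}{d'}\sum_{j\le d'}(1-v_j\sin2\nu\theta_j). \tag{12}
$$

The squared gradient norm is at most $8\epsilon\le L_\rho^2$. The Hessian is diagonal, with norm at most $\sqrt2B\nu^2/d'=4\sqrt2L/6\le L$. The oscillation of $\rho_v$ is at most $2\sqrt2B\le\Delta$. Thus (A4), (A5) and the gap condition hold.

### C.2 The estimators

If $|w_j|=1$ for all $j$, then

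$$
f_w^2\le B^2+B^2/\tau^2\le2B^2/\tau^2=C_1/4. \tag{13}
$$

Let $\hat\rho_m(\theta)$ be the sample mean of $f_w(X,Y)$ with $w_j=e^{\mathrm i\nu\theta_j}$. The law of $(X,Y)$ does not depend on the policy. This estimator is therefore unbiased in both settings, and (13) gives (A3).

For part (ii), we construct $\bar\rho_m$ from the cumulative rewards alone. Set $\bar\rho_1=0$. Its squared error is at most $2B^2\le C_1$.

For $m\ge2$, estimate $\zeta_j$ by its sample mean $\hat\zeta_j$ on the first $\lfloor m/2\rfloor\ge m/3$ episodes. Then $\mathbb E|\hat\zeta_j-\zeta_j|^2\le48d'/m$. Put $\hat w_j=(\hat\zeta_j/|\hat\zeta_j|)^q$, with $\hat w_j=1$ if $\hat\zeta_j=0$. Since $|\zeta_j|=1$,

$$
|\hat w_j-w_j|\le2q\,|\hat\zeta_j-\zeta_j| .
$$

Let $\bar\rho_m$ be the mean of $f_{\hat w}(X,Y)$ over the remaining episodes. Conditionally on $\hat w$, its variance is at most $C_1/(2m)$ by (13). Its squared conditional bias is at most $\frac{2B^2}{d'}\sum_j|\hat w_j-w_j|^2$. Hence

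$$
\mathbb E|\bar\rho_m-\rho_v(\theta)|^2\le\frac{C_1}{2m}+\frac{384B^2q^2d'}m .
$$

By $q\le1+\nu/\kappa_0$, the choice of $d'$, and (11),

$$
B^2q^2d'\le2B^2d'+\frac{8d'^2\epsilon}{\kappa_0^2}\le\frac{C_1}{1800}+\frac{C_1}{1800}.
$$

The MSE is therefore at most $C_1/m$, and (A6) holds.

### C.3 The number of episodes

We use Assouad's method [Tsybakov, 2009, Chapter 2]. Let $\bar n$ be the largest episode complexity of the algorithm over the family. Suppose that $\bar n\le d'/(128\tau^2)$.

An episode under any policy can be generated from one pair $(X,Y)$ and independent randomness. The algorithm is thus a randomized procedure that reads an i.i.d. sequence of such pairs.

Let $v$ and $v'$ differ only in coordinate $j$. The Kullback–Leibler divergence between the corresponding laws of one pair is

$$
\frac\tau{d'}\ln\frac{1+\tau}{1-\tau}\le\frac{4\tau^2}{d'} .
$$

By Pinsker's inequality, the laws of the first $\lfloor4\bar n\rfloor$ pairs are within total variation distance $\sqrt{8\bar n\tau^2/d'}\le1/4$. By Markov's inequality, the run under $v$ reads more pairs than this with probability at most $1/4$.

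Couple these pairs maximally, and give both runs the same internal randomness. The two outputs then agree with probability at least $1/2$.

The functions $1-v_j\sin2\nu\theta_j$ and $1-v'_j\sin2\nu\theta_j$ are nonnegative and sum to $2$. Therefore

$$
\mathbb E_v[1-v_j\sin2\nu\hat\theta_j]+\mathbb E_{v'}[1-v'_j\sin2\nu\hat\theta_j]\ge1 .
$$

Averaging over $v$ and summing over $j$ in (12) gives

$$
2^{-d'}\sum_v\mathbb E_v\|\nabla\rho_v(\hat\theta)\|^2\ge2\epsilon .
$$

The output therefore fails to be $\epsilon$-stationary on some member. An algorithm that succeeds on all members must have

$$
\bar n>\frac{d'}{128\tau^2}=\frac{d'C_1L^2}{36864\,\epsilon^2}.
$$

This proves both parts of Theorem 4. ∎
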